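# Computing the Optimal Energy Gain for Regular Discrete-Time Systems with Hidden Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear discrete-time impulsive and switched systems whose impulse instants are hidden from the controller. We ask for the smallest energy gain that any causal output-feedback controller can achieve, including nonlinear, adaptive and infinite-dimensional ones. We make two regularity assumptions. They hold, for example, if all states and inputs are penalized and all states and measurements are disturbed. For regular plants, stable or not, we show that the optimal gain can be computed to any accuracy whenever it is finite. It is approached by exponentially stabilizing controllers that consist of a finite automaton and a single real state. The design amounts to solving a finite game of exponential size. No polynomial-time method exists: for impulsive systems with arbitrary dwell-time, with the performance level and the regularity constant given in unary, approximating the gain within a constant factor is EXPTIME-complete. For regular estimation problems, we identify the optimal gain with a worst-case Bayesian filtering error and approach it at rate $1/L$ with memory $L$. For unstable switched plants, the optimal estimation gain is in general not computable.

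## 1. Introduction

Impulsive systems model processes whose evolution is interrupted by jumps, such as loops that are closed over an irregularly sampled link. Their control is well understood if the controller is told when the jumps occur. Clock-dependent Lyapunov functions then lead to linear matrix inequalities (LMIs) [1, 2], and path-dependent ones give asymptotically exact conditions for switched systems [3].

Much less is known if the impulse instants are hidden. Holicki and Scherer [4] point out the difficulty of controller design in this situation. They treat the impulses as an uncertainty, describe it by integral quadratic constraints (IQCs), and obtain convex conditions for linear time-invariant estimators. This leaves a more basic question open. What is the best performance that *any* controller or estimator can achieve without access to the impulse instants, and can it be found? Linear designs do not answer it, since a nonlinear device can infer the impulses from its measurements and may even probe the plant.

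This is a problem of minimax adaptive control. Information states turn it into a dynamic program that is in general infinite-dimensional [5]. Controllers with guaranteed gains are available for a constant hidden parameter [6, 7, 8], and finite-horizon results exist for multiple-model estimation [9, 10]. To our knowledge, no general method is known that brackets the infinite-horizon optimum to a prescribed accuracy. Its existence is not evident, because partially observed infinite-horizon problems are often undecidable even with finitely many states [11, 12]. Finite-memory approximations are known in the stochastic case under filter stability assumptions [13]. In our setting, information about the impulses need never expire.

We answer the question for plants that satisfy two regularity assumptions. The optimal gain is computable whenever it is finite, and controllers with one real state and finitely many discrete states come arbitrarily close to it. We also show that the corresponding approximation problem is EXPTIME-complete. Our algorithm is meant to establish what is possible and is not a practical design tool.

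The main idea is that forgetting is almost free. The input-output records from which a controller can maintain a given gain form a cone. A controller may therefore shrink its stored record at every step, and regularity absorbs the resulting mismatch. The shrinking also contracts all rounding and truncation errors, which makes a finite abstraction accurate over an infinite horizon. The argument draws on classical exponential weighting [14], zooming quantizers [15] and safety games for finite abstractions [16].

**Outline.** Section 2.1 describes the control problem, and Section 2.2 recalls two results needed for the lower bounds. We construct the finite game in Section 2.3, prove the main theorem in Section 2.4 and determine the complexity in Section 2.5. Section 3 treats estimation and ends with an example. Two routine proofs are given in the appendix.

**Notation.** For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm. For signals, $\|\cdot\|$ is the $\ell_2$-norm on their domain and $\|\cdot\|_T$ is the norm of their restriction to $[0,T]$. Time intervals consist of integers. We set $\operatorname{sign}(0):=1$.

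## 2. Controller Design

### 2.1. Problem Setting

For a finite set $\mathbb M$ of modes and real mode-dependent matrices, we consider the plant

$$
\begin{pmatrix}x(t+1)\\ e(t)\\ y(t)\end{pmatrix}
=\begin{pmatrix}A&B_d&B_u\\ C_e&D_{ed}&D_{eu}\\ C_y&D_{yd}&0\end{pmatrix}_{\sigma(t)}
\begin{pmatrix}x(t)\\ d(t)\\ u(t)\end{pmatrix}.
\tag{1}
$$

It has state $x(t)\in\mathbb R^n$, disturbance $d$, error $e$, control input $u(t)\in\mathbb R^{n_u}$ and measurement $y(t)\in\mathbb R^{n_y}$. The hidden sequence $\sigma$ belongs to a nonempty set $\Sigma\subset\mathbb M^{\mathbb Z}$. This set consists of the label sequences of all two-sided infinite paths in a finite directed graph with edge labels in $\mathbb M$.

An impulsive system has two modes, flow and jump. A range dwell-time condition corresponds to the vertices $0,\dots,T_{\max}$, with flow edges $k\to k+1$ and with jump edges $k\to0$ for $k\ge T_{\min}$. The exact, minimum and arbitrary dwell-time conditions of [4] are modeled similarly, the last one by $\Sigma=\mathbb M^{\mathbb Z}$. Since $\Sigma$ is shift-invariant, the initial value of the clock is hidden as well.

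A *trajectory* on $[0,T]$ consists of some $\sigma\in\Sigma$ and signals $x,d,u,e,y$ on $[0,T]$ that satisfy (1), where the state equation is imposed for $t<T$. It starts *from rest* if $x(0)=0$. In a *perturbed trajectory*, a term $w(t)$ is added to the right-hand side of the state equation.

**Definition 2.1 (Optimal Gain).** A controller is any family of maps $u(t)=K_t(y(0),\dots,y(t))$. It *achieves the gain* $\gamma$ if every closed-loop trajectory from rest satisfies $\|e\|_T\le\gamma\|d\|_T$ for all $T$. The infimum of all achievable gains is denoted by $\gamma_*\in[0,\infty]$.

By causality, this is equivalent to the usual inequality for $d\in\ell_2$. We impose no continuity or memory restrictions on the controller.

**Definition 2.2 (Regularity).** The plant is *regular with constant* $\kappa$ if the following holds for all $\sigma\in\Sigma$ and on all intervals $[0,T]$.

- **(R1)** Every trajectory satisfies $\|x\|+\|y\|+\|u\|\le\kappa\,(|x(0)|+\|e\|+\|d\|)$.
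- **(R2)** For all $x(0),w,y,u$ there is a perturbed trajectory with these data and with $\|e\|+\|d\|\le\kappa\,(|x(0)|+\|w\|+\|(y,u)\|)$.

These are detectability and stabilizability conditions on the performance channel. They can be verified with gains that know $\sigma$.

**Lemma 2.3.** *Let $G$ and $H$ denote uniformly bounded matrices that may depend on $t$ and $\sigma$. Condition (R1) holds if $D_{eu}$ has full column rank in every mode and if, for some $G$, we have $B_u+GD_{eu}=0$ and $A+GC_e$ is uniformly exponentially stable. Condition (R2) holds if $D_{yd}$ has full row rank in every mode and if, for some $H$, we have $C_y+D_{yd}H=0$ and $A+B_dH$ is uniformly exponentially stable.*

In particular, the plant is regular if in every mode

$$
\begin{pmatrix}C_e&D_{eu}\end{pmatrix}\text{ has full column rank}
\quad\text{and}\quad
\begin{pmatrix}B_d\\ D_{yd}\end{pmatrix}\text{ has full row rank.}
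\tag{2}
$$

Indeed, we can then achieve $A+GC_e=0$ and $A+B_dH=0$, and $\kappa$ is computable from the matrices. Any plant satisfies (2) after adding arbitrarily small penalties and noise channels.

We mostly use (R2) in the following form.

**Lemma 2.4 (Correction).** *Assume (R2). Given a perturbed trajectory and signals $(\tilde y,\tilde u)$ on the same interval, put*

$$
\omega:=|x(0)|+\|w\|+\|(\tilde y-y,\tilde u-u)\|.
$$

*There is an unperturbed trajectory from rest with measurement $\tilde y$ and input $\tilde u$ whose error and disturbance satisfy $\|\tilde e-e\|+\|\tilde d-d\|\le\kappa\omega$. Hence, for $g,b\ge0$,*

$$
\|\tilde e\|\le g\|\tilde d\|+b
\quad\Longrightarrow\quad
\|e\|\le g\|d\|+b+\kappa\max\{1,g\}\,\omega .
\tag{3}
$$

*Proof.* Apply (R2) to the data $(-x(0),-w,\tilde y-y,\tilde u-u)$ and add the result to the given trajectory. The triangle inequality gives (3). ∎

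### 2.2. Recap of Two Results from Complexity Theory

The following facts are only used for our negative results. The first is a convenient form of the theorem that alternating polynomial space equals EXPTIME [17]. We derive it in the appendix. Boolean variables take the values $+1$ (true) and $-1$ (false).

**Lemma 2.5.** *Fix a language in EXPTIME. From any word one can compute in polynomial time a formula $\varphi$ in conjunctive normal form, with three literals per clause, that has the following properties. For sequences $b(t)\in\{\pm1\}^k$ and $s(t)\in\{\pm1\}$, write*

$$
\varphi_t:=\varphi\big(b(t-1),b(t),s(t-2),s(t-1)\big).
$$

*(a) If the word is in the language, some strategy chooses $b(t)$ as a function of $s(0),\dots,s(t-1)$ such that $\varphi_t$ holds for all $t\ge2$ and all $s$.*

*(b) Otherwise, an opponent who chooses $s(t)$ after seeing $b(0),\dots,b(t-1)$ can, starting at any time, force some later $\varphi_t$ to fail.*

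**Theorem 2.6 (Condon and Lipton [18]; see also [12]).** *For rational column-stochastic matrices $P_1,\dots,P_k$, a rational probability vector $b_0$ and a vector $c$ with entries in $\{0,1\}$, let $\Lambda$ be the supremum of $c^\top Pb_0$ over all finite products $P$ of the $P_i$. No algorithm distinguishes $\Lambda\le0.1$ from $\Lambda\ge0.9$.*

### 2.3. A Finite Game

Let the plant be regular with constant $\kappa$. Fix a level $\gamma\ge0$, an accuracy $\varepsilon\in(0,1]$ and an integer

$$
M\ge\max\{10,\ \kappa,\ \gamma+2,\ 1/\varepsilon,\ n_y+n_u\}.
$$

Without trying to optimize the exponents, we set

$$
\theta:=M^{-6},\qquad \mu:=1-\theta,\qquad m:=M^8,
\qquad\text{so that}\qquad \mu^m\le \exp(-M^2)\le\theta^5 .
\tag{4}
$$

A *record* is a finitely supported sequence $z=(z_0,z_1,\dots)$ in $\mathbb R^{n_y}\times\mathbb R^{n_u}$. The record of signals $(y,u)$ on $[0,T]$ lists them backwards, that is, $z_j=(y(T-j),u(T-j))$ for $j\le T$ and $z_j=0$ otherwise. We write

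$$
Sz:=(0,z_0,z_1,\dots)\qquad\text{and}\qquad [y,u]:=\big((y,u),0,0,\dots\big).
$$

**Definition 2.7 (The Game).**

- A *position* is a record with coordinates in $\theta^5\mathbb Z$ such that $|z_j|_\infty\le\mu^j$ for all $j$, $z_j=0$ for $j>m$, and the input part of $z_0$ vanishes.
- A *move* is a vector $q\in(\theta^5\mathbb Z)^{n_u}$ with $|q|_\infty\le\theta^{-2}$.
- A pair $(z,q)$ is *safe* if, for all $c\ge0$, every trajectory from rest on $[0,m]$ with record $c\,(z+[0,q])$ satisfies
$$
\|e\|^2\le(\gamma+\varepsilon/2)^2\|d\|^2+\theta^4c^2 .
\tag{5}
$$
- A position $z^+$ is a *successor* of $(z,q)$ if, for some $\alpha\in[0,\mu]$ and $y\in\mathbb R^{n_y}$,
$$
\big\|z^+-\alpha S(z+[0,q])-[y,0]\big\|\le\theta^4 .
\tag{6}
$$

A *solution* consists of a nonempty set $\mathcal W$ of positions and a move $\pi(z)$ for each $z\in\mathcal W$, such that $(z,\pi(z))$ is safe and all its successors lie in $\mathcal W$.

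There are finitely many positions and moves. Since $0$ is a successor of every pair, any solution satisfies $0\in\mathcal W$.

Let $Q$ delete all entries of a record with index $j>m$ and round the remaining coordinates towards zero to $\theta^5\mathbb Z$. With a solution we associate the time-invariant controller

$$
\begin{aligned}
r(t)&=\max\{\mu\,r(t-1),\ |y(t)|_\infty,\ |u(t-1)|_\infty\},\\
z(t)&=Q\!\left(\frac{\mu^2S\big(r(t-1)z(t-1)+[0,u(t-1)]\big)+[y(t),0]}{r(t)}\right),\\
u(t)&=r(t)\,\pi(z(t)),
\end{aligned}
\tag{7}
$$

where $0/0:=0$ and $r(-1)$, $z(-1)$, $u(-1)$ are zero. Its state consists of the real number $r$ and the element $z$ of the finite set $\mathcal W$.

### 2.4. Main Synthesis Result

The game captures all causal controllers, up to the prescribed accuracy.

**Theorem 2.8 (Near-Optimal Synthesis).** *Let the plant (1) be regular with constant $\kappa$, and let $\gamma,\varepsilon,M$ be as in Section 2.3.*

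*(a) If some controller achieves the gain $\gamma$, then the game has a solution.*

*(b) If the game has a solution, then the controller (7) is well defined and achieves the gain $\gamma+\varepsilon$. For $d=0$, the pair $(x,r)$ decays exponentially from every initial state of the closed loop, uniformly in $\sigma\in\Sigma$.*

*Proof of (a).* Let $K$ achieve $\gamma$. For $d=0$ we have $e=0$, and (R1) gives $y=0$ and $u=0$. Thus $K$ maps zero measurements to zero inputs.

*The cone generated by $K$.* Take any $T\ge m$, any signal $y$ on $[0,T]$ and any $c>0$, and let $u$ be the response of $K$ to $y$. Write the record of $c\,(y,u)$ as $z^*+[0,q^*]$ with $q^*:=c\,u(T)$. Let $\mathcal K$ be the set of all records $z^*$ obtained in this way, and fix one such representation for each of them. We need three properties.

(i) *Every trajectory from rest on $[0,T]$ with record $z^*+[0,q^*]$ satisfies $\|e\|\le\gamma\|d\|$.* After division by $c$, it is a closed-loop trajectory for $K$.

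(ii) *We have $\alpha S(z^*+[0,q^*])+[y',0]\in\mathcal K$ for all $\alpha\ge0$ and all $y'$.* For $\alpha>0$, extend $y$ by $y(T+1):=y'/(\alpha c)$ and use the factor $\alpha c$. For $\alpha=0$, use $m$ zero measurements followed by $y'$.

(iii) *We have $|q^*|\le M^3\|z^*\|$.* By (R2), some trajectory from rest on $[0,T]$ has record $z^*$ and satisfies $\|d\|\le\kappa\|z^*\|$. Replacing its last input by $q^*$ changes neither $y$ nor $d$. Now (R1) and (i) give $|q^*|\le\kappa(1+\gamma)\|d\|$.

*The solution.* Let $\mathcal W$ consist of all positions $z$ with $\|z-z^*\|\le2\theta^3$ for some $z^*\in\mathcal K$. This set contains $0$. For each $z\in\mathcal W$ choose such a $z^*$, and let $q=\pi(z)$ be $q^*$ rounded towards zero to the grid. Positions satisfy $\|z\|^2\le M/\theta=M^7$, so (iii) shows that $q$ is a move. The rounding error is at most $\theta^5\sqrt M\le\theta^4$, and hence

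$$
\big\|(z+[0,q])-(z^*+[0,q^*])\big\|\le2\theta^3+\theta^4 .
\tag{8}
$$

*Invariance.* By (6), (8) and (ii), each successor of $(z,q)$ lies within

$$
\theta^4+(1-\theta)(2\theta^3+\theta^4)\le2\theta^3
$$

of an element of $\mathcal K$. It therefore belongs to $\mathcal W$.

*Safety.* Consider a trajectory from rest on $[0,m]$ with record $z+[0,q]$. Prepending $T-m$ zeros and shifting $\sigma$ gives a trajectory on $[0,T]$ with the same record. We correct it to the record $z^*+[0,q^*]$. Then (i), (3) and (8) yield

$$
\|e\|\le\gamma\|d\|+b\qquad\text{with}\qquad b:=3M^2\theta^3 .
$$

Since $2\gamma b\|d\|\le\frac{\varepsilon^2}{4}\|d\|^2+4M^4b^2$, we obtain

$$
\|e\|^2\le\big(\gamma^2+\varepsilon^2/4\big)\|d\|^2+45M^8\theta^6\le(\gamma+\varepsilon/2)^2\|d\|^2+\theta^4 .
$$

This is (5) for $c=1$, and scaling gives it for $c>0$. A trajectory from rest with zero record is a closed-loop trajectory for $K$, which settles the case $c=0$. ∎

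*Proof of (b).* We allow any $x(0)$, $r(-1)\ge0$ and $z(-1)\in\mathcal W$, with $u(-1)=r(-1)\pi(z(-1))$. Put $\iota:=|x(0)|+r(-1)$. The constants in terms $O(\iota)$ do not depend on $\sigma$, $d$, the initial state or the horizon.

*The controller stays in $\mathcal W$.* Suppose that $z(t-1)\in\mathcal W$. The argument of $Q$ in (7) equals

$$
\alpha S\big(z(t-1)+[0,\pi(z(t-1))]\big)+[y(t)/r(t),0],
\qquad \alpha:=\mu^2r(t-1)/r(t)\in[0,\mu].
$$

By the definition of $r(t)$, its $j$-th entry has maximum norm at most $\mu^j$, and it vanishes for $j>m+1$. By (4), the map $Q$ changes this record by at most

$$
\theta^5\sqrt{M(m+1)}+\mu^m\sqrt M\le\theta^4 .
$$

Hence $z(t)$ is a successor of $(z(t-1),\pi(z(t-1)))$ and lies in $\mathcal W$.

*The stored record is accurate.* Put $\hat z(T):=r(T)\big(z(T)+[0,\pi(z(T))]\big)$. Let $\zeta(T)$ be the record of the weighted signals $\mu^{2(T-t)}(y(t),u(t))$ on $[0,T]$. Then

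$$
\zeta(T)=\mu^2S\zeta(T-1)+[y(T),u(T)],\qquad \zeta(-1)=0 .
$$

The sequence $\hat z$ obeys the same recursion up to an error of norm at most $\theta^4r(T)$. Using $r(T-j)\le\mu^{-j}r(T)$, we get

$$
\|\hat z(T)-\zeta(T)\|\le\theta^4\sum_{j=0}^T\mu^{2j}r(T-j)+\mu^{2T}O(\iota)\le\theta^3r(T)+\mu^{2T}O(\iota).
\tag{9}
$$

*An estimate on one window.* Extend the plant signals by zero to negative times. Multiply them by $\mu^{2(T-t)}$ and restrict them to $[T-m,T]$. Denote the weighted state by $\bar x$, and the norms of the weighted error, disturbance and state by $E(T)$, $D(T)$ and $X(T)$.

After a time shift, the weighted signals form a perturbed trajectory on $[0,m]$. Its initial state is $\mu^{2m}x(T-m)$. In the original time variable, its perturbation is $w(t)=(1-\mu^2)\bar x(t+1)$, except that $w(-1)=\mu^{2T}x(0)$ if the window contains $-1$. Thus $\|w\|\le2\theta X(T)+\mu^{2T}\iota$.

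We correct this trajectory to the record $\hat z(T)$. Since $\hat z(T)$ vanishes beyond index $m$, the required change of the record is bounded by (9). By safety, the corrected trajectory satisfies

$$
\|\tilde e\|\le(\gamma+\varepsilon/2)\|\tilde d\|+\theta^2r(T).
$$

With $\mu^{2m}\le\theta$ and $M^2\theta^3\le\theta^2$, the implication (3) gives

$$
E(T)\le(\gamma+\varepsilon/2)D(T)+2\theta^2r(T)+M^2\theta\big(|x(T-m)|+2X(T)\big)+\mu^{2T}O(\iota).
\tag{10}
$$

*Summation over the windows.* Fix $N$, and set $c_T:=1-\mu^4$ for $0\le T<N$ and $c_N:=1$. For $0\le t\le N$,

$$
\sum_{T=t}^{\min\{N,\,t+m\}}c_T\,\mu^{4(T-t)}\in\big\{1,\ 1-\mu^{4(m+1)}\big\}.
$$

Consider the norm $\big(\sum_{T=0}^Nc_Tf(T)^2\big)^{1/2}$ of a sequence $f$. It is at most $\|f\|_N$. By the last display, it is at least $(1-\theta)\|e\|_N$ for $f=E$, at most $\|d\|_N$ for $f=D$, and at most $\|x\|_N$ for $f=X$. Moreover, (7) implies

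$$
\|r\|_N\le(\|y\|_N+\|u\|_N)/\theta+O(\iota).
$$

Taking this norm in (10) and applying (R1) yields

$$
\begin{aligned}
(1-\theta)\|e\|_N&\le(\gamma+\varepsilon/2)\|d\|_N+3M^2\theta\,(\|x\|_N+\|y\|_N+\|u\|_N)+O(\iota)\\
&\le(\gamma+\varepsilon/2)\|d\|_N+3M^3\theta\,(\|e\|_N+\|d\|_N)+O(\iota).
\end{aligned}
$$

For $\eta:=4M^3\theta=4M^{-3}$, this implies

$$
(1-\eta)\|e\|_N\le(\gamma+\varepsilon/2+\eta)\|d\|_N+O(\iota).
$$

Since $\eta(1+\gamma+\varepsilon)\le4M^{-2}\le\varepsilon/2$, we conclude that

$$
\|e\|_N\le(\gamma+\varepsilon)\|d\|_N+O(\iota)\qquad\text{for all }N.
\tag{11}
$$

For $\iota=0$ this is the claimed gain.

*Stability.* Let $d=0$ and $V(t):=\sum_{\tau\ge t}(|x(\tau)|+r(\tau-1))^2$. By (11), (R1) and the bound on $\|r\|_N$, we have $V(0)\le C\iota^2$ for a constant $C>1$. The controller is time-invariant and $\Sigma$ is shift-invariant, so the same bound applies from every starting time. It reads $V(t)\le C\,(V(t)-V(t+1))$. Hence $V(t)\le C(1-1/C)^t\iota^2$. ∎

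The theorem translates directly into an algorithm.

**Corollary 2.9 (Computability).** *Suppose that a regular plant with rational matrices, its graph and a valid constant $\kappa$ are given. For rational $\gamma\ge0$ and $\varepsilon\in(0,1]$, an algorithm either certifies $\gamma_*\ge\gamma$ or returns a controller (7) that achieves $\gamma+\varepsilon$. Its running time is at most $(2|\mathbb M|)^{\operatorname{poly}(M)}$ times a polynomial in the input length. If $\gamma_*<\infty$, then $\gamma_*$ can be computed to any accuracy, together with a controller that is optimal up to this accuracy.*

*Proof.* There are $2^{\operatorname{poly}(M)}$ positions and moves, and at most $|\mathbb M|^{m+1}$ admissible mode sequences on $[0,m]$. For each such sequence, (5) states that a rational quadratic form in $(c,d)$ is semidefinite on a rational subspace, since the sign of $c$ is immaterial. This can be decided in polynomial time. Testing (6) amounts to minimizing a quadratic function of $\alpha$ on an interval.

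Start with all positions. Repeatedly delete those that have no safe move whose successors are all still present. A solution exists if and only if the final set is nonempty, and Theorem 2.8 gives the first claim.

Now run this test for $\gamma=0,\varepsilon,2\varepsilon,\dots$. If $\gamma_*<\infty$, it eventually succeeds. At the first success we have $|\gamma_*-\gamma|\le\varepsilon$, and the returned controller achieves $\gamma_*+2\varepsilon$. ∎

The last procedure does not terminate if $\gamma_*=\infty$. We do not claim to decide whether a finite gain is achievable.

**Remark 2.10 (Further Uncertainties and State-Dependent Impulses).**

(a) The proof of Theorem 2.8 uses neither the graph nor the finiteness of $\mathbb M$. It applies to any shift-invariant set of two-sided sequences of plant matrices that satisfies (R1) and (R2). This covers impulses combined with constant, rate-bounded or arbitrarily varying parameters. Only the evaluation of (5) changes.

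(b) Suppose that trajectories must also satisfy $x(t)\in\Omega_{\sigma(t)}$, where the sets $\Omega_i$ are cones containing $0$. Under (2), the correction in Lemma 2.4 can be made by setting $x(0)=0$, keeping all later states and solving for $d$ at each time. This respects the cones, as do positive scaling, exponential weighting and padding with zeros. Hence Theorem 2.8 also holds for such state-dependent impulses, with $\kappa$ large enough to bound this correction.

### 2.5. The Complexity of the Design Problem

The exponential cost of Corollary 2.9 reflects the difficulty of the problem itself.

**Theorem 2.11 (EXPTIME-Completeness).** *Fix an integer $F\ge2$. Consider impulsive plants with two modes, arbitrary dwell-time and rational matrices, together with positive integers $\kappa$ and $\gamma$ in unary. Suppose it is promised that the plant is regular with constant $\kappa$ and that either $\gamma_*\le\gamma$ or $\gamma_*\ge F\gamma$. Deciding which case holds is EXPTIME-complete under polynomial-time reductions.*

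By the time hierarchy theorem [19], no polynomial-time algorithm solves this problem. Moreover, feasibility of rational LMIs is decidable in polynomial space [20]. LMI conditions that can be set up in polynomial time and that determine $\gamma_*$ within a constant factor would therefore imply PSPACE = EXPTIME.

In the proof, the controller can only detect the current impulse if its earlier inputs encode a legal play of the game in Lemma 2.5.

*Proof.* For membership in EXPTIME, apply Corollary 2.9 with level $\gamma+1/3$ and accuracy $1/3$. For hardness, let $\varphi$ be as in Lemma 2.5, with $J$ clauses.

*Construction.* Identify the mode with $s(t)\in\{\pm1\}$. Let $\delta\le1/2$ be the reciprocal of an integer to be chosen later. The input is $u=(u_0,u_b)\in\mathbb R\times\mathbb R^k$. Before disturbances are added, the first state components obey

$$
a(t+1)=(1-\delta)a(t),\quad p_1(t+1)=s(t)a(t),\quad p_2(t+1)=p_1(t),\quad p_3(t+1)=u_b(t).
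$$

The signals $p_3(t),u_b(t),p_2(t),p_1(t)$ represent the four arguments of $\varphi_t$. For a clause $C$, let $\xi_C(t)\in\mathbb R^4$ consist of $a(t)$ and the three signals that represent its variables. Each of these three is multiplied by $-1$ if the variable occurs unnegated, so that false literals correspond to nonnegative entries.

A *test* is a pair $(C,g)$ with $g\in\{0,1,\dots,\delta^{-2}\}^4\setminus\{0\}$. Let $\Pi_g$ be the orthogonal projection onto $g^\perp$. Then

$$
|\Pi_g\beta|\ge1\ \text{ if }\beta\in\{\pm1\}^4\text{ contains both signs},
\qquad
\min_g|\Pi_g\xi|\le\delta^2|\xi|_\infty\ \text{ if }\xi\ge0 .
\tag{12}
$$

The first bound holds because no multiple of $g$ has entries of opposite signs. The second follows by rounding $\delta^{-2}\xi/|\xi|_\infty$ to the nearest integer vector.

Assign a test to every word in $\{\pm1\}^\ell$ so that all tests occur, with $\ell$ minimal. The remaining states form registers of levels $0,\dots,\ell$. At each step, level $0$ stores the vectors $\Pi_g\xi_C(t)$ for all $2^\ell$ words, and level $i+1$ stores the half of level $i$ that is selected by $s(t)$. The last level thus contains

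$$
h(t)=\Pi_g\,\xi_C(t-\ell-1),
$$

where $(C,g)$ is the test assigned to $s(t-\ell),\dots,s(t-1)$.

Finally, let $d=(d_x,d_y)$, add $d_x$ to the whole state equation, and set

$$
y=(y_1,y_2,y_3)=(a,\ p_1,\ s\,h)+d_y,\qquad e=(u_0-s\,a,\ \delta u_b,\ \delta x/n).
$$

This plant satisfies (2). Its size and a valid constant $\kappa$ are polynomial in $k$, $J$ and $1/\delta$.

*Case (a) of Lemma 2.5.* The controller decodes past modes as $\hat s(\tau):=\operatorname{sign}(y_2(\tau+1)y_1(\tau))$. It feeds these values to the winning strategy to obtain $b(t)$, and it applies $u_b(t):=b(t)y_1(t)$.

For $t<\ell+3$ it sets $u_0(t):=0$. Otherwise it determines the test $(C,g)$ from $\hat s(t-\ell),\dots,\hat s(t-1)$. It forms $\beta\in\{\pm1\}^4$ in the same way as $\xi_C(t-\ell-1)$, but with $1$ in place of $a$ and with its own Boolean values $b,\hat s$ in place of the signals. These values satisfy $C$, so $\beta$ contains both signs. The controller applies

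$$
u_0(t):=\frac{(\Pi_g\beta)^\top y_3(t)}{|\Pi_g\beta|^2},
$$

and (12) gives $|u_0(t)|\le|y_3(t)|$.

In the following, $O(\cdot)$ hides only absolute constants. For $d\in\ell_2$, and with signals extended by zero, define

$$
\rho(t):=\sum_{\tau=t-\ell-3}^{t}\big(|d(\tau)|+|a(\tau+1)-a(\tau)|\big).
$$

We have $\|a\|\le\|d\|/\delta$, so the increments of $a$ have norm at most $2\|d\|$ and $\|\rho\|=O(\ell)\|d\|$. For $\tau$ in the window of summation, $a(\tau)$ and $y_1(\tau)$ equal $a(t)+O(\rho(t))$. Hence every coordinate of $x(t)$ is $O(|a(t)|+\rho(t))$.

Let $c_0$ be a sufficiently large absolute constant. If $|a(t)|>c_0\rho(t)$, then $t\ge\ell+3$ and the modes $s(t-\ell-3),\dots,s(t-1)$ are decoded correctly. It follows that

$$
y_3(t)=s(t)a(t)\,\Pi_g\beta+O(\rho(t)),
$$

and therefore $u_0(t)-s(t)a(t)=O(\rho(t))$. If $|a(t)|\le c_0\rho(t)$, the same conclusion holds because $a(t)$ and $y_3(t)$ are both $O(\rho(t))$.

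The other parts of $e$ satisfy $\delta\|u_b\|\le2\sqrt k\,\|d\|$ and $\delta\|x\|/n=O(\ell)\|d\|$. Thus

$$
\gamma_*\le\gamma:=c_1(k+\ell)
$$

for an absolute integer constant $c_1$.

*Case (b) of Lemma 2.5.* Fix any controller. We first disturb only $a$, in such a way that $a(t)=(1+\delta)^t$ for $t\ge1$. The required disturbance is $2\delta a(t)$ for $t\ge1$. Its energy up to time $t$ is at most $4+4\delta a(t)^2$, which is at most $9\delta a(t)^2$ for all large $t$.

From such a time on, we read $b(t):=\operatorname{sign}u_b(t)$ and choose $s$ as the opponent in Lemma 2.5. Some clause $C$ then fails at some time $t_0$, which implies $\xi_C(t_0)\ge0$. Choose $g$ according to (12), and let the next $\ell$ modes select the test $(C,g)$. At time $T:=t_0+\ell+1$ we obtain

$$
|h(T)|\le\delta^2\big(a(T)+\|u_b\|_T\big).
$$

We use $d_y(T)$ to cancel $s(T)h(T)$ in the measurement. Then $u(T)$ does not depend on $s(T)$, and we choose this sign so that $|u_0(T)-s(T)a(T)|\ge a(T)$. Consequently $\|e\|_T\ge\max\{a(T),\delta\|u_b\|_T\}$, while

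$$
\|d\|_T\le3\sqrt\delta\,a(T)+\delta^2\big(a(T)+\|u_b\|_T\big)\le5\sqrt\delta\,\|e\|_T .
$$

Hence $\gamma_*\ge1/(5\sqrt\delta)$.

Since $\ell=O(\log(J/\delta))$, we can choose $1/\delta$ polynomially large in $k$ and $J$ such that $1/(5\sqrt\delta)\ge F\gamma$. This completes the reduction. ∎

## 3. Estimator Design

### 3.1. Problem Description

The estimation problem of [4] corresponds to the special case

$$
B_u=0,\qquad e=v-u,\qquad v=C_vx+D_{vd}d
\tag{13}
$$

of (1), where $v$ is the signal to be estimated and the matrices depend on the mode. In contrast to [4], we admit all causal estimators.

By Lemma 2.3, this plant is regular if it is uniformly exponentially stable and every measurement carries its own additive noise, which is part of $d$ and does not enter the state equation. Indeed, one takes $G=0$ and lets $H$ act through this noise alone. Theorem 2.8 and Corollary 2.9 then apply. Since an estimator does not influence its measurements, the problem is also convex, and we can say more.

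### 3.2. Main Estimation Result

Let $\gamma_L$ be the optimal gain on the horizon $[0,L-1]$ for trajectories from rest. The next result expresses it through Bayesian filtering and bounds its distance to $\gamma_*$. The first part is an instance of the classical relation between minimax and Bayes rules [21], which is used for causal filtering regret in [22]. The second part uses windows as in the IMS localization formula [23].

**Theorem 3.1 (Optimal Estimation).** *Let the plant (1), (13) be regular with constant $\kappa$. For every $L\ge1$,*

$$
\gamma_L^2=\sup\ \frac{\sum_{t=0}^{L-1}\mathbb E\,\big|v(t)-\mathbb E[v(t)\mid y(0),\dots,y(t)]\big|^2}{\mathbb E\,\|d\|_{L-1}^2},
\tag{14}
$$

*where the supremum is over all finitely supported distributions of $(\sigma,d)$ with nonzero denominator. Moreover,*

$$
\gamma_L\le\gamma_*\le\gamma_L+\frac{5\kappa^2\max\{1,\gamma_L\}}{L}.
\tag{15}
$$

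*The upper bound is achieved by a time-invariant estimator that uses only the last $L$ measurements.*

*Proof.* *Duality.* Denote the supremum in (14) by $g^2$. Conditional means minimize the mean-square error, so $g\le\gamma_L$. The zero estimator shows that $\gamma_L$ is finite.

For the converse, first take finitely many scenarios $(\sigma,d)$. On these, an estimator is a finite list of vectors indexed by measurement prefixes. We restrict these vectors to a ball that contains all occurring values of $v$. For each scenario, $\|v-u\|^2-g^2\|d\|^2$ is convex in the list. Every convex combination of these functions is nonpositive at the corresponding conditional means. By the minimax theorem, some list makes all of them nonpositive.

For each measurement prefix that occurs in any scenario, fix one scenario that produces it. The inequality for this scenario confines the value of the estimator at that prefix to a compact ball. In the product of these balls, each scenario defines a closed set. Finitely many such sets have a common point: apply the previous paragraph after adding the fixed scenarios of their prefixes, and keep the values at these prefixes. By Tychonoff's theorem, one estimator $K$ achieves $g$ for all scenarios. Hence $\gamma_L=g$, and this value is attained.

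*Sliding windows.* The inequality $\gamma_L\le\gamma_*$ is immediate. Put

$$
\phi(j):=\sqrt{\tfrac{2}{L+1}}\,\sin\tfrac{\pi(j+1)}{L+1}\quad\text{for }0\le j<L,
$$

and $\phi(j):=0$ otherwise. Then

$$
\sum_j\phi(j)^2=1,\qquad \sum_j(\phi(j)-\phi(j-1))^2=4\sin^2\tfrac{\pi}{2L+2}\le\frac{\pi^2}{L^2}.
$$

Extend all signals by zero to negative times, and write $\phi_k(t):=\phi(t-k)$. Let $u_k$ be the response on $[k,k+L-1]$ of a copy of $K$ that is started at time $k$ and driven by $\phi_ky$. Define $u:=\sum_k\phi_ku_k$. This estimator is time-invariant and uses the last $L$ measurements.

Let $d\in\ell_2$. Since $B_u=0$, the signals $\phi_kx$, $\phi_kd$, $\phi_ky$, the input $u_k$ and the error $\phi_kv-u_k$ form a perturbed trajectory on the $k$-th window. Its initial state and its perturbation are samples of the signal

$$
f_k(t):=(\phi_k(t)-\phi_k(t-1))\,x(t)
$$

at distinct times. Correcting it without changing its record gives a closed-loop trajectory for $K$. Therefore (3) yields

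$$
\|\phi_kv-u_k\|\le\gamma_L\|\phi_kd\|+\sqrt2\,\kappa\max\{1,\gamma_L\}\,\|f_k\| .
$$

We have $e=\sum_k\phi_k(\phi_kv-u_k)$, so the Cauchy–Schwarz inequality gives $\|e\|^2\le\sum_k\|\phi_kv-u_k\|^2$. Hence

$$
\|e\|\le\gamma_L\|d\|+\frac{\sqrt2\,\pi\kappa\max\{1,\gamma_L\}}{L}\,\|x\| .
$$

Finally, (R1) applied with $u=v$ gives $\|x\|\le\kappa\|d\|$, which proves (15). ∎

### 3.3. Unstable Plants

An estimator cannot stabilize the plant, so (R1) fails for the unstable plants below. The next result shows that this assumption cannot be dropped from Corollary 2.9.

**Theorem 3.2 (Uncomputability without (R1)).** *Consider estimation problems with rational matrices, finitely many modes and arbitrary switching, for which (R2) holds and $\gamma_*\le2$. No algorithm distinguishes $\gamma_*\le1/4$ from $\gamma_*\ge3/4$ on this class.*

*Proof.* Take an instance of Theorem 2.6 with matrices of size $N$, and put $\nu:=1/(100N)$. The modes are the pairs $(i,s)\in\{0,\dots,k\}\times\{\pm1\}$, and the state is $x=(a,b,p)\in\mathbb R\times\mathbb R^N\times\mathbb R$. Before disturbances are added, it is updated by

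$$
a^+=2a,\qquad
(b^+,p^+)=\begin{cases}(b_0a,\ a)&\text{if }i=0,\\ \tfrac12(P_ib,\ p)&\text{if }i\ge1.\end{cases}
$$

Let $d=(d_1,d_2,d_3)$, add $\nu d_1$ to the state equation, and set

$$
y_1=x+\nu d_2,\qquad y_2=s\,p+d_3,\qquad v=s\,c^\top b .
$$

The row rank condition in (2) holds, and so does (R2). By Theorem 2.6, it suffices to show that $\Lambda\le\gamma_*\le\Lambda+0.12$.

*Upper bound.* Let $(b^\circ,p^\circ)$ solve the recursion for $(b,p)$ with the actual signal $a$, but without the added disturbance. Then $c^\top b^\circ(t)=\lambda(t)p^\circ(t)$ for some $\lambda(t)\in[0,\Lambda]$. Put

$$
\rho(t):=|d_2(t)|+\sum_{j=0}^{t-1}2^{-j}|d_1(t-1-j)| ,
\qquad\text{so that}\qquad \|\rho\|\le3\|d\| .
$$

Stochastic matrices are nonexpansive in the $1$-norm. Hence the values of $c^\top b$ and $p$ that are read from $y_1$ differ by at most $\nu\sqrt N\rho(t)$ both from the true values and from $c^\top b^\circ$ and $p^\circ$.

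The estimator picks $\hat\lambda\in[0,\Lambda]$ to minimize $|c^\top b-\hat\lambda p|$ at the measured values, and outputs $u=\hat\lambda y_2$. This minimum is at most $2\nu\sqrt N\rho(t)$. At the true values, the residual is thus at most $4\nu\sqrt N\rho(t)$. It follows that

$$
|e(t)|\le4\nu\sqrt N\rho(t)+\Lambda|d_3(t)|,
$$

and the gain is at most $\Lambda+12\nu\sqrt N\le\Lambda+0.12$.

*Lower bound.* Apply a unit disturbance to $a$ at time $0$ and wait. Then use $i=0$ once, followed by the factors of any product $P$. We reach $b=p\,Pb_0$, where $p>0$ can be made arbitrarily large by waiting longer. At this time choose $d_3=-s\,p$. The measurements are then independent of $s$, so one of the two signs gives $|e|\ge p\,c^\top Pb_0$. The disturbance energy is $1+p^2$. Letting $p\to\infty$ and taking the supremum over $P$ gives $\gamma_*\ge\Lambda$. ∎

### 3.4. Example

Linear estimators can be arbitrarily far from the optimum, even for stable regular plants. Let $s(t)\in\{\pm1\}$ distinguish flow and jump under arbitrary dwell-time. For $\delta\in(0,1)$, consider

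$$
a(t+1)=(1-\delta)a(t)+d_1(t),\qquad p(t+1)=s(t)a(t),
$$

$$
y=(a,\ p,\ s\,a)+d_2,\qquad v=s\,p .
$$

Take $d_2=0$, a deterministic $d_1$ and independent uniformly distributed signs. Then $v(t)=s(t)s(t-1)a(t-1)$ has mean zero and is uncorrelated with all measurements. Every linear estimator thus satisfies $\mathbb E\|e\|^2\ge\|a\|^2$, and its gain is at least $1/\delta$. This bound applies in particular to the estimators of [4], for any choice of multipliers.

Now consider the memoryless estimator $u=\operatorname{sign}(y_1y_3)\,y_2$. If $|a(t)|>|d_2(t)|$, it identifies $s(t)$, and $|e(t)|\le|d_2(t)|$. Otherwise,

$$
|e(t)|\le2|a(t-1)|+|d_2(t)|\le3|d_2(t)|+2|a(t)-a(t-1)| .
$$

The increments of $a$ have norm at most $2\|d_1\|$. Hence $\|e\|\le3\|d_2\|+4\|d_1\|\le5\|d\|$, so $\gamma_*\le5$ for every $\delta$.

## 4. Conclusions

For regular impulsive and switched systems with hidden modes, the best energy gain over all causal controllers is computable whenever it is finite. A finite automaton with one real state suffices to come arbitrarily close to it, and the corresponding approximation problem is EXPTIME-complete. Regular estimation problems in addition admit a Bayesian dual and near-optimal sliding-window solutions.

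Our results leave open whether the existence of a finite-gain controller is decidable for regular plants. It would also be valuable to identify classes of plants for which the game has moderate size, and to extend the approach to continuous-time flows.

## Appendix A. Proofs of Auxiliary Results

*Proof of Lemma 2.3.* If $B_u+GD_{eu}=0$, then every trajectory satisfies

$$
x(t+1)=(A+GC_e)x(t)+(B_d+GD_{ed})d(t)-Ge(t).
$$

Uniform exponential stability bounds $\|x\|$ by a multiple of $|x(0)|+\|e\|+\|d\|$. The output equations and a left inverse of $D_{eu}$ then bound $\|u\|$ and $\|y\|$. This proves (R1).

For (R2), choose $d=Hx+D_{yd}^+y$, where $D_{yd}^+$ is a right inverse. This produces the prescribed measurement, and the state obeys

$$
x(t+1)=(A+B_dH)x(t)+B_dD_{yd}^+y(t)+B_uu(t)+w(t).
$$

Uniform exponential stability bounds $\|x\|$, and hence $\|d\|$ and $\|e\|$, as required. ∎

*Proof of Lemma 2.5.* By [17], the language is decided by an alternating Turing machine that uses polynomial space, has binary branching and halts on all branches. By inserting idle steps, we may assume that the initial configuration and all predecessors of universal configurations are deterministic. We let final accepting configurations repeat forever and give final rejecting configurations no successor.

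The vector $b(t)$ encodes a configuration and auxiliary variables. We require the following. If $s(t-2)=s(t-1)=+1$, then $b(t)$ encodes the initial configuration. Otherwise it encodes a successor of the configuration in $b(t-1)$, and $s(t-1)$ selects this successor if that configuration is universal. A circuit of polynomial size checks this requirement. Taking its gate values as the auxiliary variables in $b(t)$ gives the formula $\varphi$.

If the machine accepts, the strategy encodes the initial configuration in $b(0)$ and $b(1)$. It then stays among the configurations from which the machine accepts. This proves (a).

If the machine rejects, the opponent plays $+1,+1,-1$, which forces a restart or a violation. From then on it plays $s(t)=-1$, except when $b(t-1)$ encodes a deterministic configuration with a universal successor. In that case it already knows the configuration that $b(t)$ must encode, and it chooses $s(t)$ to select a rejecting branch. Universal configurations are never consecutive, so no further restart occurs. Unless $\varphi_t$ fails earlier, the play reaches a final rejecting configuration, and $\varphi_t$ fails at the next step. This proves (b). ∎
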